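# Counting the Parameters Needed to Replace Integration in Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional model for a decision problem can be fitted by maximum likelihood or by minimizing the empirical cost of its decisions. Under misspecification, the limiting regret of the first method exceeds that of the second by a gap $\delta\ge0$. We ask whether a suitably designed model can remove this gap. For analytic costs, we determine the least dimension of a model that contains a given baseline distribution and makes maximum likelihood decision-optimal under every nearby truth. It is the rank of a Lie algebra generated by the cost gradients. One parameter suffices for a scalar decision. With $p\ge2$ decision variables and a cost whose derivatives are linearly independent, the dimension is either $p$ or infinite. Among these costs, it is finite on an open set of baselines only for log-optimal investment, up to a change of variables. For exponential-utility portfolios no finite-dimensional model works, and the smallest worst-case gap with $q$ well-scaled parameters is $\exp(-\Theta(q^{1/p}\log q))$. Our lower bounds require no differentiability of the model.

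## 1 INTRODUCTION

There are two standard ways to turn a distributional model into a decision. Estimate-then-optimize (ETO) fits the model by maximum likelihood and optimizes against the fit. Integrated estimation-optimization (IEO) picks the member of the model whose optimal decision has the lowest empirical cost. Elmachtoub et al. (2023) show that ETO is asymptotically preferable when the model is correct. When it is wrong, Elmachtoub et al. (2025) prove that IEO has a "universal double benefit": each of the two leading terms of its regret is no worse than that of ETO. They measure misspecification by the gap $\delta$ between the two limiting regrets. Lan et al. (2025) identify the directions of local misspecification that have no first-order effect.

All of these comparisons take the model as given. However, the analyst chooses the model and knows the cost when doing so. Can the model be chosen so that $\delta=0$ in every direction of misspecification, and how many parameters does this take? If a few extra parameters were enough, ordinary likelihood fitting could replace integrated training.

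Special cases suggest a positive answer. Linear exponential families estimate means consistently under arbitrary misspecification (Gourieroux et al., 1984), and tick-exponential families do the same for quantiles (Komunjer, 2005). For a general scalar target, the universal least favorable submodel of van der Laan and Gruber (2016) has the required property. For vector targets, integrability is a known obstacle in the related problems of orthogonal parametrization (Cox and Reid, 1987) and efficient $M$-estimation (Dimitriadis et al., 2020). To our knowledge, no previous work determines whether additional parameters can overcome the obstacle in our problem.

We answer this question, as summarized in Table 1. We give a formula for the number of parameters required, and show that for a broad class of costs no finite number of additional parameters helps. For the portfolio example of Elmachtoub et al. (2025), we also find how quickly the gap can decrease as parameters are added.

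The main tool is a differential inequality for the Kullback–Leibler (KL) distance to an arbitrary set of distributions. It shows that a model with no ETO regret must be closed under tilting by cost gradients, and that a model with small ETO regret must be nearly closed. These tilts do not commute, so the model is forced to be large. We measure its size with methods from geometric control (Nagano, 1966; Sussmann, 1973; Krener, 1974).

## 2 SETUP AND PRELIMINARIES

Let $\Omega\subset\mathbb R^p$ be open and convex, and let $\mathcal Z\subset\mathbb R^d$ be closed. For a distribution $Q$ on $\mathcal Z$, the decision problem is
$$\min_{w\in\Omega}\ \{v(w,Q):=\mathbb E_Q\,c(w,z)\}.$$
We fix a *baseline* distribution $P_0$ with support $\mathcal Z$, which the analyst wants the model to contain. Write $C_b(\mathcal Z)$ for the bounded continuous functions. The following assumption holds throughout.

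**Assumption 1 (Regularity).** Each $c(\cdot,z)$ is convex, and $w\mapsto c(w,\cdot)$ is a $C^\infty$ map from $\Omega$ to $C_b(\mathcal Z)$. The function $v(\cdot,P_0)$ has a minimizer $w_0\in\Omega$, and
$$H:=\mathbb E_{P_0}\nabla^2c(w_0,z),\qquad \Sigma:=\operatorname{var}_{P_0}\nabla c(w_0,z)$$
are positive definite.

Subtracting a function of $z$ from the cost changes no regret, so boundedness is needed only after such a subtraction. We call the cost *analytic* if the map in Assumption 1 is real analytic.

### 2.1 Models and Their Limiting Regrets

A *model* $\mathcal M$ is any set of distributions on $\mathcal Z$, each equipped with an oracle decision $w_P\in\arg\min v(\cdot,P)$. Given a truth $Q$, let $P^{\rm KL}$ minimize ${\rm KL}(Q\|P)$ over $P\in\mathcal M$, with ties broken by any fixed rule. The limiting regrets and their gap are
$$\kappa^{\rm ETO}(Q)=v(w_{P^{\rm KL}},Q)-\inf_wv(w,Q),$$
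$$\kappa^{\rm IEO}(Q)=\inf_{P\in\mathcal M}v(w_P,Q)-\inf_wv(w,Q),\qquad \delta=\kappa^{\rm ETO}-\kappa^{\rm IEO}.$$
If $P^{\rm KL}$ does not exist, we set $\kappa^{\rm ETO}=\infty$.

We write $\dim\mathcal M$ for the Hausdorff dimension in total variation. Any model with a locally Lipschitz parametrization by $q$ real numbers has dimension at most $q$, whether or not it is smooth or identifiable. For quantitative results we use the "good parametrization" condition of Elmachtoub et al. (2025).

**Definition 1 ($q$-Parameter Model).** This is a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^q\}$ with $\|\theta\|\le E_\Theta$ on $\Theta$ and $d_{\rm TV}(P_\theta,P_{\theta'})\le D_\Theta\|\theta-\theta'\|$. Its *scale* is $\Lambda=\max\{1,D_\Theta E_\Theta\}$.

Let $\mathcal E$ be the Banach space $C_b(\mathcal Z)$ modulo constants, with norm $\|f\|=\sup f-\inf f$. Define
$$dQ_f=\frac{e^f\,dP_0}{\mathbb E_{P_0}e^f},\qquad \mathcal N_r=\{Q_f:\|f\|<r\}.$$

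**Definition 2 (Exact Model and Likelihood Dimension).** A model is *exact at $P_0$* if it contains $P_0$ and $\kappa^{\rm ETO}=0$ on $\mathcal N_r$ for some $r>0$. The *likelihood dimension* $q^*(P_0)$ is the infimum of $\dim\mathcal M$ over these models.

If the decisions of a model cover a neighborhood of $w_0$, then $\kappa^{\rm IEO}=0$ near $P_0$, and exactness means that $\delta=0$ there. IEO always achieves zero limiting regret with $p$ parameters. Indeed, for the tilts $f=-\theta^\top\nabla c(w_0,\cdot)$, the decision has invertible Jacobian $H^{-1}\Sigma$ at $\theta=0$.

**Example 1 (Exponential-Utility Portfolio).** Here $\Omega=\mathbb R^p$, the set $\mathcal Z\subset\mathbb R^p$ is compact, and $c(w,z)=e^{-z^\top w}+\gamma\|w\|^2$ with $\gamma>0$.

**Example 2 (Log-Optimal Portfolio; Kelly, 1956).** Here $\mathcal Z\subset\mathbb R^p$ is compact and $c(w,z)=-\log(1+z^\top w)$, with $1+z^\top w>0$ on $\Omega\times\mathcal Z$.

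**Notation.** Derivatives of $c$ are taken in $w$, and gradients are columns. We abbreviate $\mathbb E_{Q_f}$ to $\mathbb E_f$. For vector fields $V,W$ and a function $F$ on $\mathcal E$, we write $VF=DF[V]$ and $\operatorname{ad}_VW=[V,W]=DW[V]-DV[W]$.

**Table 1.** Number of parameters needed for zero limiting regret near $P_0$. Free costs and Gibbs baselines are defined in Section 4.1.

| Problem | IEO | ETO |
|---|---|---|
| $p=1$ | $1$ | $1$ |
| Analytic cost | $p$ | Lie rank at $P_0$ |
| Free cost, $p\ge2$, Gibbs baseline | $p$ | $p$ |
| Free cost, $p\ge2$, any other baseline | $p$ | $\infty$ |
| Example 1, $p\ge2$, $\mathcal Z$ with interior | $p$ | $\infty$ |
| Example 1, $p\ge2$, $K>p$ generic scenarios | $p$ | $K-1$ |

## 3 THE LIKELIHOOD DIMENSION

We first bound how fast a tilted distribution can leave a model. The result is a KL analogue of the flow-invariance arguments of Bony (1969) and Brezis (1970).

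**Lemma 1 (Growth of Misspecification).** Let $(g_t)_{0\le t\le T}$ be a piecewise continuous, right-continuous path in $C_b(\mathcal Z)$ with $|g_t|\le G$. Suppose that $dQ^t=\exp(\int_0^tg_s\,ds)\,dQ^0$ defines a probability distribution for every $t$. Suppose also that
$$d(t):=\inf_{P\in\mathcal M}{\rm KL}(Q^t\|P)$$
is finite and is attained at some $P^t$ with $|\mathbb E_{P^t}g_t|\le\eta$. Then
$$d(T)\le(d(0)+\eta T)e^{GT}.$$

Suppose $g_t$ is a directional derivative of the cost at the optimal decision for $Q^t$. If ETO finds that decision, the oracle's first-order condition gives $\eta=0$. A path that starts in an exact model therefore cannot leave it.

We now define these paths. By the implicit function theorem, the optimal decision $w(f)$ for $Q_f$ is unique and smooth on a small ball $U\subset\mathcal E$ about $0$. Let $H_f,\Sigma_f$ be the matrices of Assumption 1 for $Q_f$. Then
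$$Dw(f)[h]=-H_f^{-1}\operatorname{cov}_f\big(\nabla c(w(f),z),h(z)\big).\tag{1}$$
Put $B(f)=H_f\Sigma_f^{-1}$ and define vector fields on $U$ by
$$Y_a(f)=-\big(B(f)\nabla c(w(f),\cdot)\big)_a,\qquad a=1,\dots,p.\tag{2}$$
By (1), $Y_aw=e_a$. Thus $Y_a$ moves the $a$th coordinate of the optimal decision at unit speed and fixes the others.

Let $\mathcal L$ be the real span of the $Y_a$ and their iterated brackets, and let $\mathcal L(f)=\{W(f):W\in\mathcal L\}$. We call $\dim\mathcal L(0)$ the *Lie rank* at $P_0$.

**Theorem 1 (Dimension Formula).** We have $q^*(P_0)\ge\dim\mathcal L(0)\ge p$. If the cost is analytic or $p=1$, then
$$q^*(P_0)=\dim\mathcal L(0).$$
In these cases a finite value is attained by a smooth model with the following property: whenever the maximum likelihood estimate is an interior point, both ETO and IEO minimize the empirical cost over $\Omega$.

Three consequences are worth noting.

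1. For $p=1$ there are no nonzero brackets, so $q^*=1$. The resulting model is the curve of van der Laan and Gruber (2016).
2. If $c(w,z)=a_0(w)+\sum_{j\le m}a_j(w)T_j(z)$, every bracket takes values in the span of the $T_j$. The Lie rank is then at most $m$, in agreement with the classical role of exponential families.
3. For $p\ge2$, tilting around a closed loop of decisions restores the decision but may change the distribution. An exact model must contain all distributions produced in this way.

## 4 MULTIDIMENSIONAL DECISIONS

### 4.1 A Dichotomy

**Definition 3 (Free Cost).** The cost is *free* if, for each $w$, the functions $\partial^\alpha c(w,\cdot)$ with $|\alpha|\ge1$ are linearly independent modulo constants.

Both examples are free when $\mathcal Z$ has nonempty interior (Appendix B.3).

**Definition 4 (Gibbs Baseline).** The baseline is *Gibbs* if, for some $\beta>0$,
$$\mathbb E_{P_0}\,e^{-\beta(c(w,z)-c(w_0,z))}=1\quad\text{for all }w\text{ near }w_0.\tag{3}$$

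This is the equality case of the central condition of van Erven et al. (2015). It says that the integrands in (3) are already densities, so that the cost is a scaled negative log-likelihood. Differentiating twice shows that it requires $H=\beta\Sigma$.

**Theorem 2 (Dichotomy).** Let $p\ge2$ and let the cost be free. Then $q^*(P_0)=p$ if $P_0$ is Gibbs, and $q^*(P_0)=\infty$ otherwise.

Finitely many nuisance parameters therefore never make exactness possible. Gibbs baselines do exist. For example, if $c(w,z)=\rho(z-w)$ with $\rho(x)=\sqrt{1+\|x\|^2}$, the density proportional to $e^{-\beta\rho(z-w_0)}$ is Gibbs. Such a baseline is dictated by the cost. The next theorem identifies the costs for which the analyst can choose it freely.

**Theorem 3 (Characterization of Log-Optimal Investment).** Let $p\ge2$ and let the cost be free. The following are equivalent.

1. There is $r>0$ such that $q^*(Q)<\infty$ for all $Q\in\mathcal N_r$.
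2. There are $\beta>0$ and an $\mathbb R^p$-valued map $u$ such that, for all $w$ near $w_0$ and all $z$,
$$c(w,z)=c(w_0,z)-\beta^{-1}\log\big(1+u(w)^\top\nabla c(w_0,z)\big).\tag{4}$$

The map $u$ is necessarily a local diffeomorphism. Hence (4) is Example 2, with portfolio $u(w)$ and returns $\nabla c(w_0,z)$.

### 4.2 Models with Restricted Decisions

A model may express only some decisions, so that $\kappa^{\rm IEO}>0$. The condition $\delta=0$ is then weaker than exactness, but it meets the same obstruction.

**Theorem 4 (Strictness of the Benefit of IEO).** Let the cost be free, and let $\mathcal M\ni P_0$ have finite dimension. Suppose that $\{w_P:P\in\mathcal M\}$ is, near $w_0$, a smooth embedded manifold of dimension $m\ge1$. If $\delta=0$ on some $\mathcal N_r$, then its tangent space at $w_0$ lies in a single eigenspace of $\Sigma^{-1}H$.

In particular, suppose that $\Sigma^{-1}H$ has distinct eigenvalues and $m\ge2$. Then every such model has truths arbitrarily close to $P_0$ at which IEO has strictly smaller limiting regret.

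### 4.3 Sharp Rates for Portfolio Optimization

For exponential utility, no choice of baseline avoids the obstruction.

**Corollary 1.** Consider Example 1 with $p\ge2$.

1. If $\mathcal Z$ has nonempty interior, then $q^*(P_0)=\infty$ for every $P_0$.
2. If $P_0$ has $K\ge p+1$ support points, then $q^*(P_0)=K-1$ for Lebesgue-almost every choice of the points and their probabilities.

In the finite-support setting used by Qi et al. (2021), ETO thus needs as many parameters as the saturated model.

Since zero regret is unattainable in the first case, we ask how small it can be made. The scale $\Lambda$ must enter the answer, because a sufficiently long curve approximates any compact family of distributions.

**Theorem 5 (Optimal Gap with $q$ Parameters).** Consider Example 1 with $p\ge2$. Suppose that $P_0$ is at least a positive multiple of Lebesgue measure on some cube. For every sufficiently small $r>0$ there are constants $C,c_0>0$, independent of $q$ and of the model, such that the following hold.

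1. Every $q$-parameter model of scale $\Lambda$ that contains $P_0$ satisfies
$$\sup_{Q\in\mathcal N_r}\kappa^{\rm ETO}(Q)\ \ge\ \Lambda^{-4}\exp\big(-Cq^{1/p}\log(2q)\big).$$
2. For all large $q$, some $q$-parameter model containing $P_0$ has $\Lambda\le\exp(Cq^{1/p})$, has $\kappa^{\rm IEO}=0$ on $\mathcal N_r$, and satisfies
$$\sup_{Q\in\mathcal N_r}\kappa^{\rm ETO}(Q)\ \le\ \exp\big(-c_0q^{1/p}\log q\big).$$

Consider models with $\kappa^{\rm IEO}=0$ on $\mathcal N_r$ and $\log\Lambda=O(q^{1/p}\log q)$. Among these, the best worst-case $\delta$ is $\exp(-\Theta(q^{1/p}\log q))$. Equivalently, reaching $\delta\le\varepsilon$ takes
$$q\asymp\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^p$$
parameters. The upper bound comes from matching moments in an exponential family. With one asset, a single curved parameter removes the gap altogether. With two or more, curved models cannot improve on the order achieved by moment matching.

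## 5 CONCLUSIONS AND DISCUSSIONS

Model design can replace integration for scalar decisions and for log-optimal investment. For a free cost with several decision variables, it can do so only when the cost is already a negative log-likelihood relative to the baseline. Otherwise the advantage of IEO in limiting regret survives every finite-dimensional enlargement of the model, although it may become small.

Our results concern smooth costs and truths near a baseline. Locality strengthens the lower bounds, but the constructions are also only local. The constants in the exponents of Theorem 5 do not match, and we have not treated contextual problems.

# Supplementary Materials

## A Further Details and Proofs for Section 3

We shrink $U$ so that $B$, the $Y_a$ and their first derivatives are bounded on it. Let $G$ bound every $\|Y_a\|$. We use the smooth and analytic versions of the implicit function theorem and of the flow theorem for ordinary differential equations in Banach spaces.

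### A.1 Proof of Lemma 1

Fix $P$ with ${\rm KL}(Q^0\|P)<\infty$. Since the tilts are bounded, this is equivalent to finiteness of $k_P(t):={\rm KL}(Q^t\|P)$ at any $t$.

Let $\rho_t=dQ^t/dP$ and $\psi(x)=x\log x-x+1\ge0$, so that $k_P(t)=\mathbb E_P\psi(\rho_t)$. Differentiating the normalization gives $\mathbb E_{Q^t}g_t=0$. By dominated convergence, the right derivative of $k_P$ is
$$k_P'(t)=\mathbb E_P[g_t\rho_t\log\rho_t]=\mathbb E_P[g_t\psi(\rho_t)]-\mathbb E_Pg_t.$$
Hence
$$|k_P'(t)|\le Gk_P(t)+|\mathbb E_Pg_t|.\tag{5}$$

By (5), every $\log(1+k_P)$ is $G$-Lipschitz. So is their infimum $\log(1+d)$, and therefore $d$ is continuous. We have $d\le k_{P^t}$, with equality at $t$. The upper right Dini derivative of $d$ at $t$ is thus at most $Gd(t)+\eta$. Gronwall's inequality completes the proof. ∎

### A.2 Supporting Lemmas

Let $U'\subset U$ be a ball about $0$. We call $O\subset U'$ *invariant* if every integral curve of any $\pm Y_a$ that starts in $O$ stays in $O$ while it remains in $U'$.

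**Lemma 2.** Suppose that, for every $f\in U'$, the distribution $Q_f$ has a KL minimizer $P\in\mathcal M$ with $\mathbb E_P\nabla c(w(f),z)=0$. Then $O=\{f\in U':Q_f\in\mathcal M\}$ is invariant. The hypothesis holds for exact models when $U'$ is small.

*Proof.* Along an integral curve $f_t$, let $g_t=\pm Y_a(f_t)$, using the representative in (2). It has mean zero under $Q_{f_t}$, so $dQ_{f_t}/dQ_{f_0}=\exp\int_0^tg_s\,ds$. Lemma 1 applies with $d(0)=\eta=0$ and gives $d(t)=0$. The infimum is attained, so $Q_{f_t}\in\mathcal M$.

In an exact model, $w_{P^{\rm KL}}=w(f)$. The hypothesis is then the oracle's first-order condition. ∎

**Lemma 3.** If $O$ is invariant and $f\in O$, then $\dim\{Q_g:g\in O\}\ge\dim\mathcal L(f)$.

*Proof.* We follow Krener (1974). Take a finite $k\le\dim\mathcal L(f)$. Choose $k$ fields in $\mathcal L$ that are independent at $f$, and hence on a neighborhood $U''\subset U'$ of $f$.

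Suppose $O\cap U''$ contains an embedded manifold of dimension $j<k$, starting with $\{f\}$ for $j=0$. If every $Y_a$ were everywhere tangent to it, every bracket would be tangent too. This would contradict $j<k$. Some $Y_a$ is therefore not tangent at some point. Flowing a small piece of the manifold along that field gives an embedded manifold of dimension $j+1$ in $O\cap U''$. By induction we reach dimension $k$.

The map $g\mapsto dQ_g/dP_0\in L^1(P_0)$ is smooth. Its derivative $h\mapsto(h-\mathbb E_gh)\,dQ_g/dP_0$ is injective on $\mathcal E$. Its restriction to the $k$-dimensional manifold is therefore locally bi-Lipschitz, and the image has Hausdorff dimension $k$. ∎

**Lemma 4.** Let $\Phi$ be a smooth immersion of a neighborhood of $0\in\mathbb R^k$ into $U$, with $\Phi(0)=0$. Suppose that $Y_a(\Phi(t))\in\operatorname{range}D\Phi(t)$ for all $a$ and $t$. Then $\{Q_{\Phi(t)}:\|t\|\le\rho\}$ is exact for small $\rho>0$, and it has the sample property in Theorem 1.

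*Proof.* Choose $\rho$ so that $\Phi$ is injective on the closed ball. The function ${\rm KL}(Q_f\|Q_{\Phi(t)})$ is continuous in $(f,t)$. For $f=0$ it vanishes at $t=0$ and is positive on the compact sphere $\|t\|=\rho$. For small $f$, all its minimizers are therefore interior.

Let $Q$ be $Q_f$ or an empirical distribution. At an interior maximizer of $\mathbb E_Q\Phi(t)-\log\mathbb E_{P_0}e^{\Phi(t)}$, we have
$$\mathbb E_Qh=\mathbb E_{\Phi(t)}h\qquad\text{for all }h\in\operatorname{range}D\Phi(t).$$
Since $B$ is invertible, this range contains every $\partial_ac(w(\Phi(t)),\cdot)$. Hence $\mathbb E_Q\nabla c(w(\Phi(t)),z)=0$. By convexity, the ETO decision minimizes $v(\cdot,Q)$. That decision is also available to IEO. ∎

### A.3 Proof of Theorem 1

Lemmas 2 and 3 give $q^*\ge\dim\mathcal L(0)$. The identities $Y_aw=e_a$ give $\dim\mathcal L(0)\ge p$. For $p=1$, apply Lemma 4 to the integral curve of $Y_1$.

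Now let the cost be analytic and let $k=\dim\mathcal L(0)<\infty$. All fields in $\mathcal L$ are then analytic. We give Nagano's argument, since $\mathcal E$ may have infinite dimension.

Take $V,W\in\mathcal L$, let $\varphi_s$ be the flow of $V$, and suppose $\dim\mathcal L(f)<\infty$. The curve
$$s\mapsto D\varphi_s(f)^{-1}W(\varphi_sf)$$
is analytic. Its $j$th derivative at $0$ is $(\operatorname{ad}_V^jW)(f)\in\mathcal L(f)$, so the curve stays in the closed subspace $\mathcal L(f)$. Applying this also in reverse time gives
$$\mathcal L(\varphi_sf)=D\varphi_s(f)\,\mathcal L(f).\tag{6}$$

Choose $V_1,\dots,V_k\in\mathcal L$ whose values form a basis of $\mathcal L(0)$, and set
$$\Phi(t)=\varphi^{V_1}_{t_1}\circ\dots\circ\varphi^{V_k}_{t_k}(0).$$
This is an immersion near $0$. By (6), $\mathcal L(\Phi(t))$ has dimension $k$ and contains each $\partial_i\Phi(t)$. It therefore equals the range of $D\Phi(t)$, and Lemma 4 applies. ∎

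## B Further Details and Proofs for Section 4

### B.1 Proofs in Section 4.1

We say that a field $W$ has *symbol* $A$ if $W(f)=A_f(\partial)c(w(f),\cdot)$. Here $A_f(\xi)$ is a polynomial in $\xi\in\mathbb R^p$ of bounded degree, with no constant term and with coefficients smooth in $f$. Define
$$\Gamma_{ab}(\xi)=\xi_b(B\xi)_a-\xi_a(B\xi)_b.$$
All $\Gamma_{ab}$ vanish identically exactly when every nonzero vector is an eigenvector of $B$. This means that $B$ is *scalar*, that is, a multiple of $I$.

**Lemma 5.** The field $W=\operatorname{ad}_{Y_{i_j}}\cdots\operatorname{ad}_{Y_{i_1}}[Y_a,Y_b]$ satisfies $Ww=0$ and has symbol
$$\xi_{i_1}\cdots\xi_{i_j}\Gamma_{ab}(\xi)+(\text{terms of degree at most }j+1).$$
Consequently, if the cost is free and $B(f)$ is not scalar, then $\dim\mathcal L(f)=\infty$.

*Proof.* If $W$ has symbol $A$, the chain rule shows that $DW[V]$ has symbol $VA+((Vw)^\top\xi)A$. The field $Y_a$ has symbol $-(B\xi)_a$, and $Y_aw=e_a$. Therefore $[Y_a,Y_b]w=0$, and $[Y_a,Y_b]$ has symbol
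$$\Gamma_{ab}(\xi)+((Y_bB)\xi)_a-((Y_aB)\xi)_b.\tag{7}$$

If $Ww=0$ and $W$ has symbol $A$, then $[Y_i,W]w=0$, and $[Y_i,W]$ has symbol
$$\xi_iA+Y_iA+((WB)\xi)_i.\tag{8}$$
Induction proves the first claim.

If some $\Gamma_{ab}\ne0$ at $f$, we obtain symbols of every degree $2,3,\dots$ there. By freeness, the corresponding elements of $\mathcal E$ are linearly independent. ∎

**Lemma 6.** Let $p\ge2$, and let $O$ be invariant in the ball $U'$ of radius $r$. Suppose $B(f)=\beta(f)I$ on $O$. Then, for $f\in O$ with $\|f\|<r/2$ and for $\|w-w(f)\|_1<r/(2G)$,
$$\mathbb E_f\,e^{-\beta(f)(c(w,z)-c(w(f),z))}=1.$$

*Proof.* Extend $\beta$ to $U'$ as $B_{11}$. It is positive on $O$ because $H_f=\beta\Sigma_f$. By invariance, $Y_aB=(Y_a\beta)I$ on $O$. Formula (7) therefore gives, on $O$,
$$[Y_a,Y_b]=\beta^{-1}\big((Y_a\beta)Y_b-(Y_b\beta)Y_a\big).$$
Applying both sides to $w$ yields $(Y_a\beta)e_b=(Y_b\beta)e_a$. Taking $b\ne a$ shows that $Y_a\beta=0$ on $O$.

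Starting at $f$, follow $Y_1,\dots,Y_p$ in turn for the signed times $(w-w(f))_a$. The path $f_t$ stays in $U'$, hence in $O$, and $\beta$ is constant along it. Its decision $w_t=w(f_t)$ ends at $w$. Moreover $\dot f_t=-\beta\,\dot w_t^\top\nabla c(w_t,\cdot)$, so
$$f_t=f-\beta\big(c(w_t,\cdot)-c(w(f),\cdot)\big).$$
The logarithmic derivative of $\mathbb E_fe^{-\beta(c(w_t,z)-c(w(f),z))}$ is thus $-\beta\dot w_t^\top\mathbb E_{f_t}\nabla c(w_t,z)=0$. ∎

**Proof of Theorem 2.** Suppose (3) holds, and put $\Phi(w)=-\beta(c(w,\cdot)-c(w_0,\cdot))$. This is an immersion near $w_0$, since $\Sigma>0$. Differentiating (3) gives $\mathbb E_{\Phi(w)}\nabla c(w,z)=0$, so $w(\Phi(w))=w$. The range of $D\Phi(w)$ is therefore the span of the $Y_a(\Phi(w))$. Lemma 4 and Theorem 1 give $q^*=p$.

Conversely, suppose an exact model has finite dimension. Its set $O$ from Lemma 2 is invariant and contains $0$. By Lemmas 3 and 5, $B$ is scalar on $O$. Lemma 6 at $f=0$ gives (3). ∎

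**Proof of Theorem 3.** Write $T=\nabla c(w_0,\cdot)$.

*Statement 1 implies statement 2.* Changing the baseline to $Q_f$ only translates the fields (2). By Theorem 1 and Lemma 5, $B$ is therefore scalar on a ball. Lemma 6 applies with $O$ equal to this ball.

Let
$$\mathcal H=\{h\in C_b(\mathcal Z):\mathbb E_{P_0}h=0,\ \mathbb E_{P_0}[hT]=0\}.$$
For small $h\in\mathcal H$, the distribution $(1+h)P_0$ lies in the ball and has optimal decision $w_0$. Its matrices $H(h)$ and $\Sigma(h)=H(h)/\beta(h)$ are both affine in $h$.

We claim that $\beta(h)$ is constant. If $H(h)$ and $H(h')$ are not proportional, the identity
$$\frac{H(h)+H(h')}{\beta((h+h')/2)}=\frac{H(h)}{\beta(h)}+\frac{H(h')}{\beta(h')}$$
forces $\beta(h)=\beta(h')$. If they are proportional, compare both with a third matrix that is not proportional to them. Such a matrix exists. Indeed, by freeness and full support, the functions $1$, $T_a$ and $\partial_a\partial_bc(w_0,\cdot)$ for $a\le b$ are independent in $L^2(P_0)$. Hence $h\mapsto\mathbb E_{P_0}[h\nabla^2c(w_0,z)]$ maps $\mathcal H$ onto the symmetric matrices.

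Now set $F_w=e^{-\beta(c(w,\cdot)-c(w_0,\cdot))}-1$. For $w$ in a fixed neighborhood of $w_0$, Lemma 6 gives $\mathbb E_{P_0}[(1+h)F_w]=0$ for all small $h\in\mathcal H$. Thus $F_w$ is orthogonal to $1$ and to $\mathcal H$. Its residual after projection onto the components of $T$ both belongs to $\mathcal H$ and is orthogonal to $\mathcal H$, so it vanishes. Hence $F_w=u(w)^\top T$, which is (4).

*Statement 2 implies statement 1.* By (4), $u(w)=\Sigma^{-1}\mathbb E_{P_0}[F_wT]$. This map is smooth, and $Du(w_0)=-\beta I$. For small $f$, put $\bar u=u(w(f))$. Since $Du(w(f))$ is invertible, the first-order condition reads $\mathbb E_f[T/(1+\bar u^\top T)]=0$. Therefore
$$\mathbb E_fe^{-\beta(c(w,z)-c(w(f),z))}=1+(u(w)-\bar u)^\top\mathbb E_f\frac{T}{1+\bar u^\top T}=1.$$
So $Q_f$ is Gibbs, and $q^*(Q_f)=p$. ∎

### B.2 Proofs in Section 4.2

**Proof of Theorem 4.** Parametrize the decision manifold by $s\mapsto\omega(s)$, with $\omega(0)=w_0$ and $J=D\omega(0)$. Set $\tilde c(s,z)=c(\omega(s),z)$. At $s=0$, this cost has mean gradient zero and positive definite matrices $J^\top HJ$ and $J^\top\Sigma J$.

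The implicit function theorem gives a locally unique critical point $s(f)$ of $\mathbb E_f\tilde c(\cdot,z)$. Formula (2) then defines fields $\tilde Y_1,\dots,\tilde Y_m$. The invariance statement of Lemma 2, as well as Lemmas 3 and 5, uses no convexity and applies to these fields.

The cost $\tilde c$ is free. By the chain rule, a differential operator in $s$ with leading homogeneous part $\tilde A\ne0$ becomes an operator in $w$ with leading part $\tilde A(D\omega^\top\xi)\ne0$. No constant term is introduced.

Let $f$ be small, and let $P=P^{\rm KL}$ for the truth $Q_f$. Since $\delta(Q_f)=0$, the decision $w_P$ minimizes $v(\cdot,Q_f)$ among the model's decisions. In particular, $v(w_P,Q_f)\le v(w_0,Q_f)$. By convexity and $H>0$, this sublevel set shrinks to $\{w_0\}$ as $f\to0$. Hence $w_P=\omega(s(f))$.

The oracle's first-order condition now gives $\mathbb E_P\nabla_s\tilde c(s(f),z)=0$. By Lemma 2, the model is invariant under the $\tilde Y_a$. Since it has finite dimension, Lemmas 3 and 5 give
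$$J^\top HJ=\beta J^\top\Sigma J\qquad\text{for some }\beta>0.$$

Invariance also keeps $w(f_t)$ on the decision manifold along each integral curve of $\tilde Y_a$ from $0$. The $\tilde Y_a(0)$ span the components of $J^\top\nabla c(w_0,\cdot)$. By (1), it follows that $H^{-1}\Sigma J=JX$ for some matrix $X$. Multiplying by $J^\top H$ gives $X=\beta^{-1}I$. Thus $\Sigma^{-1}HJ=\beta J$. ∎

### B.3 Proofs in Section 4.3

**Freeness of the examples.** Suppose $\mathcal Z$ has interior, and let $A$ be a polynomial with $A(0)=0$. In Example 1,
$$A(\partial)c(w,z)=A(-z)e^{-z^\top w}\quad\text{modulo constants}.\tag{9}$$
If the right side is constant on an open set, it is constant on $\mathbb R^p$. Its value at $z=0$ is zero, so $A=0$.

In Example 2, write $A=\sum_jA_j$ in homogeneous parts. Then $A(\partial)c=\sum_j(-1)^j(j-1)!\,A_j(y)$, where $y=z/(1+z^\top w)$. The variable $y$ ranges over a set with interior, so constancy again forces $A=0$.

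**Proof of Corollary 1.** *Part 1.* Suppose (3) holds. With the finite measure $d\nu=e^{\beta c(w_0,z)}dP_0$, it reads
$$\int\exp(-\beta e^{-z^\top w})\,d\nu(z)=e^{\beta\gamma\|w\|^2}.$$
Both sides are analytic on $\mathbb R^p$, so the identity holds everywhere. The left side is bounded and the right side is not. No baseline is therefore Gibbs, and Theorem 2 applies.

*Part 2.* Here $\dim\mathcal E=K-1$. By Theorem 1, it suffices to show that $\mathcal L(0)=\mathcal E$ almost everywhere.

Consider the moments $\mathbb E_f\prod_i\partial^{\alpha_i}c(w(f),z)$. The derivative of such a moment along $Y_a$ is a polynomial in moments of the same kind and $1/\det\Sigma_f$. By (7) and (8), every coefficient of every bracket symbol has this form.

Fix $K-1$ fields among the $Y_a$ and the brackets in Lemma 5. Evaluate them, together with the constant function, at the $K$ support points. Multiply the resulting determinant by a power of $\det\Sigma$ that clears denominators. Since $H\ge2\gamma I$, the decision $w_0$ depends analytically on the points and probabilities. The product is therefore analytic on the connected set of all points and positive probabilities, and it is continuous when probabilities are allowed to vanish. It suffices to find one configuration, possibly with zero probabilities, at which it is nonzero.

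Give positive weights to $p+1$ affinely independent points, with mean zero and with non-scalar covariance $S$. Then $w_0=0$, $\Sigma=S$, and $B=I+2\gamma S^{-1}$ is not scalar. By (9), the constant and the $Y_a(0)$ span the affine functions. Lemma 5 supplies further polynomials of degrees $2,\dots,K-p$.

These $K$ polynomials are linearly independent, and the first $p+1$ are independent on the chosen points. We can therefore add points one at a time until the full evaluation matrix is invertible. Give the added points probability zero. ∎

For the rest of the appendix, $\mathcal C$ is the cube in Theorem 5. Constants $C$ may change from line to line. They do not depend on $k$, $q$ or the model. We use a standard fact: on a fixed cube, the normalized tensor Legendre polynomials of degree at most $k$ have coefficients and supremum norms at most $e^{Ck}$.

**Lemma 7.** Fix $\bar w\in\mathbb R^p$. For all large $k$ there is a linear map $\Pi_k$ from $L^1(\mathcal C)$ to polynomials of degree at most $k$ with these properties:

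1. $\Pi_k1=0$.
2. $\Pi_k(Ae^{-z^\top\bar w})=A$ whenever $\deg A\le k$ and $A(0)=0$.
3. Every coefficient of $\Pi_kg$ is at most $e^{Ck}\|g\|_{L^1(\mathcal C)}$ in absolute value.

*Proof.* Let $\pi g$ be the Legendre expansion of $e^{z^\top\bar w}g$, truncated at total degree $k$. This map has properties 2 and 3. On $\mathcal C$, the function $e^{z^\top\bar w}$ is within $C^k/k!$ of its degree-$k$ Taylor polynomial at $0$. Hence $(\pi1)(0)=1+O(C^k/k!)$. Set
$$\Pi_kg=\pi g-\frac{(\pi g)(0)}{(\pi1)(0)}\,\pi1.\qquad∎$$

In Example 1, every oracle decision satisfies $\gamma\|w_P\|^2\le v(w_P,P)\le v(0,P)=1$. All decisions below therefore lie in a fixed ball.

**Proof of Theorem 5, part 2.** Use the exponential family $P_\theta=Q_{g_\theta}$, where
$$g_\theta(z)=\sum_{1\le|\alpha|\le k}\theta_\alpha z^\alpha e^{-z^\top w_0}.$$
Take the largest $k$ for which there are at most $q$ coefficients, so that $k\asymp q^{1/p}$.

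Let $Q\in\mathcal N_r$, and suppose ${\rm KL}(Q\|P_\theta)\le{\rm KL}(Q\|P_0)$. With $b=\mathbb E_Qg_\theta$, this says that $\mathbb E_{P_0}e^{g_\theta-b}\le1$. Since $e^{-r}\le dQ/dP_0\le e^r$,
$$\mathbb E_{P_0}|g_\theta-b|\le2e^r\,\mathbb E_Q(g_\theta-b)^+\le2e^{2r}.$$
Lemma 7 with $\bar w=w_0$ gives $\|\theta\|\le e^{Ck}$. Let $\Theta$ be the ball of twice this radius. The KL minimum is then attained in its interior. Also,
$$d_{\rm TV}(P_\theta,P_{\theta'})\le\sup_{\mathcal Z}|g_\theta-g_{\theta'}|\le e^{Ck}\|\theta-\theta'\|.$$
Hence $\Lambda\le e^{Ck}$.

The family contains a fixed neighborhood of zero in the $p$-parameter family of tilts by $\nabla c(w_0,\cdot)$. Thus $\kappa^{\rm IEO}=0$ on $\mathcal N_r$ for small $r$ independent of $k$.

The KL minimizer $P$ matches the $Q$-expectations of all the statistics in $g_\theta$. Expand the last exponential in
$$\nabla c(w_P,z)=2\gamma w_P-z\,e^{-z^\top w_0}e^{-z^\top(w_P-w_0)}$$
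to degree $k-1$. Since $\nabla v(w_P,P)=0$, we obtain $\|\nabla v(w_P,Q)\|\le C^k/k!$. Strong convexity gives
$$\kappa^{\rm ETO}(Q)\le\frac{1}{4\gamma}\left(\frac{C^k}{k!}\right)^2\le\exp(-c_0q^{1/p}\log q).\qquad∎$$

**Proof of Theorem 5, part 1.** Let $U'\subset U$ be the ball of radius $r$. Put $\varepsilon=\sup_{\mathcal N_r}\kappa^{\rm ETO}$, which we may assume is finite. By a *path* we mean a finite concatenation of integral curves of the $\pm Y_a$ inside $U'$. We show that the model must approximate the endpoints of paths, and that these endpoints contain a high-dimensional cube.

*Step 1: endpoints are close to the model.* The set of endpoints of paths from $0$ is invariant. If $B$ were scalar on it, Lemma 6 would make $P_0$ Gibbs, contrary to the proof of Corollary 1. Fix an endpoint $\bar f$ at which $B$ is not scalar. Relabel coordinates so that $\Gamma_{12}\ne0$ there, and put $\bar w=w(\bar f)$.

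For $f\in U'$ and its KL minimizer $P$, strong convexity gives $\|w_P-w(f)\|\le\sqrt{\varepsilon/\gamma}$. Therefore $\|\mathbb E_P\nabla c(w(f),z)\|\le C\sqrt\varepsilon$.

Suppose $f$ can be reached from $\bar f$ by a path of duration at most $2p+1$. Apply Lemma 1 to the combined path from $0$, with $\eta=C\sqrt\varepsilon$. Pinsker's inequality then gives
$$d_{\rm TV}(Q_f,\mathcal M)\le C\varepsilon^{1/4}.\tag{10}$$

*Step 2: many independent Taylor coefficients.* Let $\varphi^a$ be the flow of $Y_a$. For small $x\in\mathbb R^p$, define
$$\chi_x=\varphi^1_{x_1}\circ\dots\circ\varphi^p_{x_p},\qquad V_x(f)=D\chi_x(f)^{-1}Y_2(\chi_xf).$$
The flow of $V_x$ is $\chi_x^{-1}\circ\varphi_t^2\circ\chi_x$. It is realized by a path of duration $2\|x\|_1+|t|$.

The map $y(x)=V_x(\bar f)$ is analytic. Its Taylor coefficients are
$$y_\alpha=\frac1{\alpha!}\big(\operatorname{ad}_{Y_p}^{\alpha_p}\cdots\operatorname{ad}_{Y_1}^{\alpha_1}Y_2\big)(\bar f),$$
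and Cauchy's estimates give $\|y_\alpha\|\le C^{|\alpha|+1}$.

By Lemma 5 and (9), $y_{\mu+e_1}=A_\mu(z)e^{-z^\top\bar w}$ in $\mathcal E$. Here $A_\mu(0)=0$, and the leading homogeneous part of $A_\mu$ is
$$\pm\frac{z^\mu\,\Gamma_{12}(z)}{(\mu+e_1)!}.$$

Let $bz^\nu$ be the leading term of $\Gamma_{12}$ in graded lexicographic order. For large $k$, put $N=\binom{k+p}{p}$. Let $L:\mathcal E\to\mathbb R^N$ extract the coefficients of $z^{\mu+\nu}$, $|\mu|\le k$, from $\Pi_{k+2}g$.

The $N\times N$ matrix with columns $Ly_{\mu+e_1}$ is triangular. Its diagonal entries are $\pm b/(\mu+e_1)!$, and its norm is at most $e^{Ck}$. Let $s_1\ge\dots\ge s_N$ be its singular values, and let $m=\lfloor N/2\rfloor$. Then
$$\left(\frac{|b|}{(k+1)!}\right)^N\le s_1^{m}s_m^{N-m},$$
so $s_m\ge e^{-Ck\log k}$.

Let $L':\mathcal E\to\mathbb R^m$ give the coordinates of $L$ along the first $m$ left singular vectors. There is a constant $C_1$ such that, for every unit vector $\lambda\in\mathbb R^m$,
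$$\max_{|\alpha|\le k+1}|\lambda^\top L'y_\alpha|\ge s_m/\sqrt N\ge e^{-C_1k\log k}.\tag{11}$$

*Step 3: from coefficients to values.* Put $h=(k+1)^{-p}$. Fix an integer $j\ge2$ with $pj>C_1+p$, and truncate the Taylor series of $\lambda^\top L'y(x)$ at degree $jk$.

On $[-1,1]^p$, the coefficients of a polynomial of degree $jk$ are at most $e^{Cjk}$ times its supremum norm. After rescaling, (11) shows that the truncated series has supremum on $[-h,h]^p$ at least
$$e^{-Cjk}h^{k+1}e^{-C_1k\log k}=e^{-(C_1+p)k\log k-O(k)}.$$
The remainder is at most $e^{Ck}(Ch)^{jk}=e^{-pjk\log k+O(k)}$. Hence, for large $k$ and every unit $\lambda$,
$$\sup_{x\in[-h,h]^p}|\lambda^\top L'y(x)|\ge e^{-Ck\log k}.\tag{12}$$

Choose $x^1,\dots,x^m\in[-h,h]^p$ to maximize $|\det(L'y(x^1),\dots,L'y(x^m))|$. The maximum is positive by (12). By Cramer's rule, every $L'y(x)$ with $x$ in this cube is a combination of these columns with coefficients in $[-1,1]$. Thus (12) also bounds $\sum_i|\lambda^\top L'y(x^i)|$ from below. The least singular value of this matrix is therefore at least $e^{-Ck\log k}$.

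*Step 4: a cube of endpoints.* Let $\psi^i$ be the flow of $V_{x^i}$. For small $\tau\le1$, define
$$\Psi(t)=\psi^1_{t_1}\circ\dots\circ\psi^m_{t_m}(\bar f),\qquad t\in[0,\tau/m]^m.$$
The corresponding path has duration at most $2pmh+\tau\le2p+1$. It stays within $C(h+\tau)$ of $\bar f$, and so lies in $U'$ for large $k$ and small $\tau$. Thus (10) applies to every $\Psi(t)$.

The fields $V_x$ and their derivatives are bounded uniformly for $(x,f)$ near $(0,\bar f)$. Hence $\|\partial_i\Psi(t)-y(x^i)\|\le C\tau$. Take $\tau=e^{-C_2k\log k}$ with $C_2$ large. Since $\|L'\|\le e^{Ck}$, Step 3 gives
$$\|L'(\Psi(t)-\Psi(t'))\|\ge e^{-Ck\log k}\|t-t'\|_\infty.$$

For $f,f'\in U'$, the densities of $Q_f$ and $Q_{f'}$ relative to $P_0$ are at least $e^{-r}$. It follows that
$$\|\log(dQ_f/dQ_{f'})\|_{L^1(\mathcal C)}\le C\,d_{\rm TV}(Q_f,Q_{f'}).$$
This logarithm equals $f-f'$ up to a constant. Lemma 7 therefore yields
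$$d_{\rm TV}(Q_{\Psi(t)},Q_{\Psi(t')})\ge\sigma\|t-t'\|_\infty,\qquad\sigma=e^{-Ck\log k}.\tag{13}$$

*Step 5: packing.* Choose $k$ large enough for the preceding steps and for $m\ge2q$. This is possible with $k\le Cq^{1/p}$. Set $\ell=\sigma\tau/m\le1$ and $s=\ell^2/(6\Lambda)$. By (13), a grid gives at least
$$(\ell/s)^m\ge(\ell/s)^{2q}=(6\Lambda/s)^q$$
endpoints at pairwise distance at least $s$.

Suppose each endpoint were at distance less than $s/4$ from $\mathcal M$. Then $\Theta$ would contain equally many parameters at pairwise distance at least $s/(2D_\Theta)$. A volume comparison allows at most $(1+4\Lambda/s)^q\le(5\Lambda/s)^q$ such parameters, a contradiction.

Some endpoint is therefore at distance at least $s/4$ from the model. By (10),
$$\varepsilon\ge C^{-1}s^4\ge\Lambda^{-4}e^{-Ck\log k}\ge\Lambda^{-4}\exp\big(-Cq^{1/p}\log(2q)\big).\qquad∎$$
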